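\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{A Pontryagin Maximum Principle with a Frequency Condition for Incommensurate Fractional-Order Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the maximum principle of Nda\"{\i}rou and Torres for Bolza problems governed by multi-order Caputo systems. We allow arbitrary positive orders and terminal constraints. The data are measurable in time, continuous in the control and $C^1$ in the state, with local bounds. One multiplier, normal or not, is shown to satisfy both Pontryagin's conditions and a new pointwise frequency condition, which concerns the directions in which the optimal velocity and running cost can be varied two-sidedly. For pairwise distinct orders, this condition replaces Goh's symmetry by a triangular structure. If the data are also $C^2$ in the control, with state derivative continuous in state and control, it further detects a resonance when one order is twice another. For a family of model problems, linear--quadratic in the control and with injective input matrix, the strengthened principle is exact: it holds if and only if a $C^1$ state penalty with zero gradient makes the extremal globally optimal. Two examples illustrate the result.
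\end{abstract}

\noindent\textbf{Keywords:} incommensurate fractional orders; Pontryagin maximum principle; singular controls; Goh condition; needle-like variations.

\section{Introduction}

Pontryagin's maximum principle \cite{PBGM} selects an optimal control among the maximizers of a Hamiltonian. When there are many maximizers, further tests are needed. For ordinary differential equations these include Goh's conditions \cite{Goh} and the high-order principle of Krener \cite{Krener}. Such tests have been developed for abnormal extremals \cite{AS}, for systems affine in only some of the controls \cite{Aronna}, and for nonsmooth data or boundary controls \cite{AR1,AR2}.

For fractional dynamics of a single order, a maximum principle was obtained by Kamocki \cite{K14}. Bergounioux and Bourdin \cite{BB} treated Caputo systems with terminal constraints. Lin and Yong \cite{LY} studied weakly singular Volterra equations, and Moon \cite{Moon} added state constraints. For systems in which each component has its own order, existence of optimal controls is proved in \cite{K22}. The corresponding maximum principle is due to Nda\"{\i}rou and Torres \cite{NT}, who consider orders in $(0,1)$, a free terminal state, and bounded continuous data of class $C^1$ in the state.

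A second line of research concerns singular fractional controls, and it is the closest to ours. Yusubov and Mahmudov \cite{YM1,YM2,YM3} derive pointwise tests for one order in $(0,1)$, a free terminal state, and data of class $C^2$ in the state. Their basic test is the inequality $\Delta H_x\cdot\Delta f\le0$, where $H$ is the Hamiltonian, $f$ is the dynamics, and $\Delta$ is the increment caused by a change of control that leaves $H$ unchanged. Gasimov and Mahmudov \cite{GM} give a second-order condition in integral form for a single weakly singular kernel. We are not aware of an earlier pointwise test that describes how different orders interact.

Our aim is to add such a test to the theorem of \cite{NT}, without asking for more smoothness in the state. Theorem~\ref{thm:main} contains the conclusions of that theorem, under weaker assumptions, for all positive orders and with terminal constraints. It also shows that the same multiplier satisfies a \emph{frequency condition} along the two-sided directions of Definition~\ref{def:W}. Two consequences have no single-order analogue. First, suppose that the problem is control-affine, the control is interior and $f_u$ is invertible. Goh's classical condition says that $H_{xu}f_u^{-1}$ is symmetric. For orders $\alpha_1<\dots<\alpha_n$, this matrix must instead be \emph{lower triangular}. Second, under additional smoothness in the control, a nonlinear control acting at order $\alpha$ is coupled with an affine control acting at order $\beta$. The coupling must vanish if $\beta>2\alpha$, and it obeys an explicit bound if $\beta=2\alpha$. Theorem~\ref{thm:sharp} shows that the condition is exact on a family of model problems with injective input matrix. Pathwise state constraints are not considered.

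Several ideas in the proofs are classical. Testing optimality with harmonics goes back to periodic control \cite{BFG}, and the averaged effect of fast oscillations is described in \cite{KJ}. Working modulo finitely many linear constraints is the idea behind the index approach to Goh's condition \cite{AS}. We also use chattering \cite{Gam} and the usual separation and fixed-point argument. What we add is an oscillating needle whose components are scaled according to their orders and whose memory tail is suppressed by exact moment conditions. This is what makes $C^1$ data sufficient. No result of \cite{NT} is used.

Section~\ref{sec:pre} collects the tools we need. Section~\ref{sec:main} states the problem and proves continuity of solutions (Lemma~\ref{lem:cont}), an expansion of the perturbed endpoint (Lemma~\ref{lem:diff}), the maximum principle (Theorem~\ref{thm:main}) and its sharpness (Theorem~\ref{thm:sharp}). Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}.

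\section{Preliminaries}
\label{sec:pre}

A general reference for fractional calculus is \cite{SKM}. For $\alpha>0$, let $K_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ if $t>0$ and $K_\alpha(t)=0$ otherwise. The Riemann--Liouville integrals are
\[
I^\alpha_{a+}h(t)=\int_a^tK_\alpha(t-s)h(s)\,ds,\qquad
I^\alpha_{b-}h(t)=\int_t^bK_\alpha(s-t)h(s)\,ds .
\]
Fix orders $\alpha_1,\dots,\alpha_n>0$. The operators $I^{(\alpha)}_{a+}$ and $I^{(\alpha)}_{b-}$ apply the integral of order $\alpha_j$ to the $j$th component. We put $\gamma=\min\{1,\alpha_1,\dots,\alpha_n\}$, so that $K_{\alpha_j}\le CK_\gamma$ on $[0,b-a]$. The letter $C$ denotes constants that may change from line to line. Complex powers are principal, and $\hat h(\xi)=\int e^{-\ii\xi t}h(t)\,dt$.

\begin{Definition}
Let $h\in L^\infty([a,b],\R^n)$, and let $x^0_j$ be a polynomial of degree less than $\alpha_j$ for each $j$. The solution of the incommensurate Caputo system ${}^{c}D^{(\alpha)}_{a+}x=h$ with initial data $x^0$ is the continuous function $x=x^0+I^{(\alpha)}_{a+}h$. If all orders are at most one, $x^0$ is the constant $x(a)$.
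\end{Definition}

\begin{Lemma}[Integration by parts \cite{SKM}]
\label{lem:parts}
If $\lambda\in L^1([a,b],\R^n)$ and $h\in L^\infty([a,b],\R^n)$, then
$\int_a^b\lambda\cdot I^{(\alpha)}_{a+}h\,dt=\int_a^bh\cdot I^{(\alpha)}_{b-}\lambda\,dt$.
\end{Lemma}

\begin{Lemma}[Generalized Gronwall inequality \cite{YGD}]
\label{lem:gron}
If $y,h\ge0$ are integrable on $[a,b]$ and $y\le h+C_1I^\gamma_{a+}y$, then $y\le h+C_2I^\gamma_{a+}h$, where $C_2$ depends only on $C_1$, $\gamma$ and $b-a$.
\end{Lemma}

The following standard asymptotic formula is the source of the phase factors in our main result.

\begin{Lemma}[Fractional integral of a fast oscillation]
\label{lem:osc}
Let $\alpha>0$ and $\chi\in C_c^\infty(0,1)$. As $\xi\to+\infty$,
\[
\xi^\alpha e^{-\ii\xi\sigma}I^\alpha_{0+}\big(\chi e^{\ii\xi\,\cdot}\big)(\sigma)\longrightarrow e^{-\ii\pi\alpha/2}\chi(\sigma)\quad\text{uniformly on }[0,1].
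\]
\end{Lemma}

\begin{proof}
Let $\tilde\chi$ be the Fourier transform of $e^{-\sigma}\chi(\sigma)$. That of $e^{-\sigma}K_\alpha(\sigma)$ is $(1+\ii\omega)^{-\alpha}$. By Fourier inversion, the left-hand side equals
\[
\frac1{2\pi}\int_\R e^{(1+\ii\omega)\sigma}\Big(\frac{\xi}{1+\ii(\omega+\xi)}\Big)^{\alpha}\tilde\chi(\omega)\,d\omega .
\]
The power tends to $e^{-\ii\pi\alpha/2}$ and has modulus at most $(1+|\omega|)^\alpha$. Since $\tilde\chi$ decreases rapidly, dominated convergence applies.
\end{proof}

We shall use the approximate identity $m_\theta(t)=\theta/(\theta+t)^2$ for $t\ge0$, with $m_\theta(t)=0$ for $t<0$. At each Lebesgue point $\tau\in(a,b)$ of $h\in L^1(a,b)$,
\begin{equation}
\label{eq:ai}
\int_a^b m_\theta(t-\tau)h(t)\,dt\to h(\tau)\quad\text{as }\theta\to0^+;
\end{equation}
see \cite[Ch.~I, Theorem~1.25]{SW}. Moreover, uniformly in $\theta$,
\begin{equation}
\label{eq:Im}
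I^\gamma_{a+}\big[m_\theta(\cdot-\tau)\big](t)\le CK_\gamma(t-\tau).
\end{equation}
To see this, split $[\tau,t]$ at its midpoint, and use $\int m_\theta=1$ on the first half and $m_\theta(s)\le1/s$ on the second.

Finally, we recall the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}. If a subset of $[a,b]\times\R^k$ belongs to the product of the Lebesgue and Borel $\sigma$-algebras, then its projection on $[a,b]$ is Lebesgue measurable, and the subset contains the graph of a measurable function defined on that projection.

\section{Main Results}
\label{sec:main}

A \emph{control} is a bounded measurable function $u:[a,b]\to\Omega\subset\R^m$. We study the problem
\begin{equation}
\label{P}
\begin{gathered}
J[x,u]=\varphi(x(b))+\int_a^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^{c}D^{(\alpha)}_{a+}x(t)=f(t,x(t),u(t))\quad\text{with given initial data }x^0,\\
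u(t)\in\Omega,\qquad g(x(b))\in E .
\end{gathered}
\end{equation}
Write $F=(L,f):[a,b]\times\R^n\times\R^m\to\R^{1+n}$, with components numbered $0,\dots,n$. Our standing assumptions are the following.
\begin{itemize}
\item[(H1)] The set $\Omega$ is closed, $E\subset\R^d$ is closed and convex, and $\varphi$ and $g$ are of class $C^1$.
\item[(H2)] The function $F$ is measurable in $t$, continuous in $(x,u)$ and of class $C^1$ in $x$. Both $F$ and $F_x$ are bounded on bounded sets.
\end{itemize}
They hold in the setting of \cite{NT}, where $E=\R^d$. One part of the conclusion uses an optional assumption.
\begin{itemize}
\item[(H3)] The function $F$ is of class $C^2$ in $u$, and $F_x$ is continuous in $(x,u)$.
\end{itemize}

An admissible pair $(x^*,u^*)$ is \emph{locally optimal} if it maximizes $J$ among admissible pairs whose state lies in some uniform neighborhood of $x^*$. We fix such a pair. A star denotes evaluation along it, and
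\[
\Delta F(t,v)=F(t,x^*(t),v)-F(t,x^*(t),u^*(t)),
\]
with the same notation for other functions. The form $F^*_{uu}[\cdot,\cdot]$ is extended complex-bilinearly to $\CC^m$. When $I^{(\alpha)}_{a+}$ is applied to an $\R^{1+n}$-valued function, component $0$ is discarded.

We multiply $F$ by a smooth compactly supported function of $x$ that equals one near the range of $x^*$. This affects neither local optimality nor the conditions to be proved. Then $F$ is bounded and globally Lipschitz in $x$ for bounded $u$, so all state equations below have unique solutions by Picard iteration.

\subsection{Oscillating Needle-like Perturbations of the Optimal Control}

A \emph{relaxed control} $\mu$ is a finite family of controls $v_l$ with measurable weights $r_l\ge0$ such that $\sum_lr_l=1$. Put
\[
F^\mu(t,x)=(L^\mu,f^\mu)(t,x)=\sum_lr_l(t)F(t,x,v_l(t)).
\]
Let $x^\mu$ solve the state equation with right-hand side $f^\mu$, and define the endpoint
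\[
Y(\mu)=\Big(\int_a^bL^\mu(t,x^\mu(t))\,dt,\ x^\mu(b)\Big)\in\R^{1+n}.
\]
Ordinary controls correspond to weights with values in $\{0,1\}$.

\begin{Lemma}[Continuity of solutions and chattering]
\label{lem:cont}
Let $\mu^s=(r_l^s,v_l^s)_l$, $s\in[0,1]^N$, be relaxed controls whose weights and values depend continuously on $s$ in the supremum norm. For every $\eta>0$ there are controls $u^s$ such that $s\mapsto Y(u^s)$ is continuous and
\[
\|x^{u^s}-x^{\mu^s}\|_\infty+|Y(u^s)-Y(\mu^s)|\le\eta\quad\text{for all }s.
\]
\end{Lemma}

\begin{proof}
Suppose first that the weights of a sequence $\mu_i$ converge weakly$^*$, and its values converge uniformly, to those of $\mu$. Then $h_i=F^{\mu_i}(\cdot,x^\mu)-F^\mu(\cdot,x^\mu)$ is bounded and tends weakly$^*$ to zero. Hence $I^{(\alpha)}_{a+}h_i\to0$ pointwise, and uniformly by equicontinuity. Lemma~\ref{lem:gron} gives $\|x^{\mu_i}-x^\mu\|_\infty\le C\|I^{(\alpha)}_{a+}h_i\|_\infty\to0$, and so $Y(\mu_i)\to Y(\mu)$.

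Now divide $[a,b]$ into $i$ equal intervals. Split each such interval $T$ into consecutive pieces of lengths $\int_Tr_l^s\,dt$, and let $u^{s,i}=v_l^s$ on the $l$th piece. By the first paragraph, $s\mapsto Y(u^{s,i})$ is continuous. If $i\to\infty$ and $s_i\to s$, the weights of both $u^{s_i,i}$ and $\mu^{s_i}$ converge weakly$^*$ to those of $\mu^s$. Thus the differences of their states and of their endpoints tend to zero. By compactness of $[0,1]^N$, one sufficiently large $i$ serves for all $s$.
\end{proof}

For $(\lambda_0,\lambda^b)\in\R\times\R^n$, consider the linear system
\begin{equation}
\label{eq:adj0}
\lambda_j(t)=\lambda^b_jK_{\alpha_j}(b-t)+I^{\alpha_j}_{b-}\big[(\lambda_0,\lambda)\cdot F^*_{x_j}\big](t),\qquad j=1,\dots,n.
\end{equation}
Its Neumann series is dominated by a multiple of $\sum_{k\ge1}C^kK_{k\gamma}(b-t)$. Together with Lemma~\ref{lem:gron} in reversed time, this shows that there is exactly one integrable solution. It has the form
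\[
(\lambda_0,\lambda(t))=\Phi(t)^{\top}(\lambda_0,\lambda^b),\qquad|\Phi(t)|\le CK_\gamma(b-t)\quad(a\le t<b),
\]
for a measurable square matrix $\Phi$.

Given $\mu$, let $y=x^\mu-x^*$ and $h=F^\mu(\cdot,x^\mu)-F^*$, so that $y=I^{(\alpha)}_{a+}h$. Multiply \eqref{eq:adj0} by $h_j$, sum over $j$, integrate, and apply Lemma~\ref{lem:parts}. Since $(\lambda_0,\lambda^b)$ is arbitrary, we obtain the exact formula
\begin{equation}
\label{eq:inc}
Y(\mu)-Y(u^*)=\int_a^b\Phi\,\big[F^\mu(t,x^*+y)-F^*-F_x^*y\big]\,dt .
\end{equation}

\begin{Definition}
\label{def:var}
A \emph{simple variation} is a control $v$. Its \emph{generator} is $G(t)=\Delta F(t,v(t))$.

An \emph{oscillating variation} consists of a number $\beta>0$, finitely many controls $v_l$, and bounded measurable functions $c_l(t)\ge0$, $\zeta_l(t)\in\CC$ and $w(t)\in\CC^m$. If (H3) is not assumed, then $w=0$ and all terms containing $w$ are zero. With
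\begin{gather*}
P=\sum_l\zeta_l\,\Delta F(\cdot,v_l),\qquad Q=\sum_l\zeta_l\,\Delta F_x(\cdot,v_l),\\
P'=F_u^*w,\qquad V=F^*_{uu}[w,\bar w],\qquad V'=F^*_{uu}[w,w],
\end{gather*}
we require the following on $[a,b]$.
\begin{itemize}
\item[(V1)] $\sum_lc_l\,\Delta F(\cdot,v_l)=0$ and $|\zeta_l|\le c_l$.
\item[(V2)] For $1\le j\le n$, $P_j=0$ if $\alpha_j<\beta$, and $P'_j=0$ if $\alpha_j<\beta/2$.
\item[(V3)] The functions $P',V,V'$ are bounded, $u^*+\re(\zeta w)\in\Omega$ for all $\zeta$ in a fixed disc about $0\in\CC$, and, uniformly in $t$,
\[
\Delta F\big(t,u^*+\re(\zeta w)\big)=\re(\zeta P')+\tfrac14|\zeta|^2V+\tfrac14\re(\zeta^2V')+o(|\zeta|^2).
\]
\end{itemize}
Let $Z_j=P_j$ if $\alpha_j=\beta$, $Z_j=P'_j$ if $\alpha_j=\beta/2$, and $Z_j=0$ otherwise. Denoting the columns of $Q$ by $Q_j$, we define the generator as
\[
G=\tfrac12V+\re\sum_{j=1}^ne^{-\ii\pi\alpha_j/2}Z_j\overline{Q_j}.
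\]
\end{Definition}

\begin{Lemma}[Expansion of the perturbed endpoint]
\label{lem:diff}
Let $G_1,\dots,G_N$ be generators of variations, with repetitions allowed. There is a set $\mathcal L\subset(a,b)$ of full measure with the following property. Given distinct $\tau_1,\dots,\tau_N\in\mathcal L$ and $\eta>0$, for every sufficiently small $\varepsilon>0$ there are controls $u^s$, $s\in[0,1]^N$, such that $s\mapsto Y(u^s)$ is continuous, $\|x^{u^s}-x^*\|_\infty\le\eta$, and
\begin{equation}
\label{eq:exp}
\Big|Y(u^s)-Y(u^*)-\varepsilon\sum_{k=1}^Ns_k\Phi(\tau_k)G_k(\tau_k)\Big|\le\eta\varepsilon .
\end{equation}
\end{Lemma}

\begin{proof}
For $i\ge1$, let
\[
\omega_i(t)=\sup\big|F_x(t,x^*(t)+y',v(t)+u')-F_x(t,x^*(t),v(t))\big| .
\]
Here $v$ runs over $u^*$ and the finitely many controls in the given variations, and $|y'|\le1/i$. We allow $|u'|\le1/i$ under (H3), and take $u'=0$ otherwise. The $\omega_i$ are measurable and uniformly bounded, and they tend to zero pointwise. Let $\mathcal L$ be the set of common Lebesgue points in $(a,b)$ of $\Phi$, of all $|\Phi|\omega_i$, and of the functions $G,P,P',Q,V,V'$ of the given variations.

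We place the $k$th variation on $T_k=[\tau_k,\tau_k+\theta_k]$, where $\theta_k\to0$ as $\varepsilon\to0$. For small $\varepsilon$ these intervals are disjoint and stay away from $b$. Outside them we use $u^*$. A simple variation is realized with $\theta_k=\varepsilon$, weight $s_k$ on $v$ and weight $1-s_k$ on $u^*$. In Steps 1--3 we treat one oscillating variation and omit the index $k$.

\emph{Step 1: the frequency.} Fix an integer $M\ge1+\max_j\alpha_j$ and a space $X$ of real functions in $C_c^\infty(0,1)$ of dimension $nM+n+2$. Choose $c_*>0$ so small that $|\chi|\le1$ for every $\chi$ in the sphere $X_*=\{\chi\in X:\int\chi^2=c_*\}$. For $\chi\in X_*$, $\xi\ge1$ and small $\delta>0$, put
\[
\psi(\sigma)=\chi(\sigma)e^{\ii\xi\sigma},\qquad\kappa=1-2\delta\sup_t\sum_lc_l(t),
\]
and, with all coefficients evaluated at $\tau$,
\[
\mathcal A(\chi)=\int_0^1\Big[\frac{|\psi|^2V+\re(\psi^2V')}{4\kappa}+\sum_j\re(\psi Q_j)\,\re\big(Z_j\,\xi^{\alpha_j}I^{\alpha_j}_{0+}\psi\big)\Big]d\sigma .
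\]
By Lemma~\ref{lem:osc} and the Riemann--Lebesgue lemma, $\mathcal A(\chi)\to\frac12c_*G(\tau)$ as $\xi\to\infty$ and $\delta\to0$. The convergence is uniform on $X_*$ because $X$ has finite dimension. Fix $\xi$ and $\delta$ so that $\kappa\ge1/2$ and
\begin{equation}
\label{eq:A}
|\Phi(\tau)|\,\big|2\mathcal A(\chi)/c_*-G(\tau)\big|\le\frac{\eta}{3N}\quad\text{for all }\chi\in X_* .
\end{equation}
From now on, constants may depend on $\xi$ and $\delta$. All estimates are uniform in $\varepsilon$, $s$ and $\chi\in X_*$.

\emph{Step 2: the needle.} Define $\theta$ and $h$ by
\[
h=(\theta/\xi)^{\beta/2},\qquad\varepsilon=\tfrac12c_*\delta^2\theta h^2 .
\]
Let $\psi_\theta(t)=\psi((t-\tau)/\theta)$, extended by zero outside $T$, and set
\[
\Theta^1=\re\big(\psi_\theta(P+hP')\big),\qquad z=I^{(\alpha)}_{a+}\Theta^1,\qquad R^0=\sum_lc_l\,\Delta F_x(\cdot,v_l).
\]
Both $\Theta^1$ and $z$ are linear in $\chi$. Therefore
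\begin{equation}
\label{eq:mom}
\int_T(t-\tau)^i\,\Theta^1_j\,dt=0\quad(0\le i<M,\ 1\le j\le n),\qquad
\int_T\Phi\,(\Theta^1+\delta R^0z)\,dt=0
\end{equation}
is a system of $nM+n+1$ homogeneous real linear equations on $X$. We choose a solution $\chi\in X_*$. It depends on $\varepsilon$ but not on $s$.

On $T$, give $v_l$ the weight $r_l=\delta\big(c_l+\sqrt s\,\re(\psi_\theta\zeta_l)\big)$, give the value
\[
u^*+\kappa^{-1}\delta\sqrt s\,h\,\re(\psi_\theta w)
\]
the weight $\kappa$, and give $u^*$ the remaining weight. By (V1) we have $0\le r_l\le2\delta c_l$, so the remaining weight is nonnegative. By (V3) the displaced value lies in $\Omega$ for small $\varepsilon$.

Doing this for every $k$ defines relaxed controls $\mu^s$ as in Lemma~\ref{lem:cont}. Put $\Theta=F^{\mu^s}(\cdot,x^*)-F^*$. On the interval $T$ of an oscillating variation, (V1) and (V3) give
\begin{equation}
\label{eq:Theta}
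\Theta=\delta\sqrt s\,\Theta^1+\Theta^2,\qquad
\Theta^2=\frac{\delta^2sh^2}{4\kappa}\big(|\psi_\theta|^2V+\re(\psi_\theta^2V')\big)+o(h^2).
\end{equation}

\emph{Step 3: the memory tail.} By (V2), uniformly in $t$,
\begin{equation}
\label{eq:scale}
\theta^{\alpha_j}(P_j+hP'_j)
=h^2\xi^{\alpha_j}\Big[(\theta/\xi)^{\alpha_j-\beta}P_j+(\theta/\xi)^{\alpha_j-\beta/2}P_j'\Big]
=h^2\xi^{\alpha_j}\big(Z_j+o(1)\big).
\end{equation}
In particular $|\Theta^1_j|\le Ch^2\theta^{-\alpha_j}$, so $|z_j(t)|\le Ch^2$ for $t-\tau\le2\theta$. For $t-\tau>2\theta$, the moment conditions in \eqref{eq:mom} allow us to subtract from $K_{\alpha_j}(t-\cdot)$ its Taylor polynomial of degree $M-1$ at $\tau$. This yields
\[
|z_j(t)|\le Ch^2\theta^{-\alpha_j}\theta^{M+1}(t-\tau)^{\alpha_j-1-M}\le Ch^2\Big(\frac{\theta}{t-\tau}\Big)^2 .
\]
Since $z$ vanishes before $\tau$, we conclude that
\begin{equation}
\label{eq:tail}
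|z(t)|\le C\varepsilon\,m_\theta(t-\tau)\quad\text{on }[a,b].
\end{equation}
As $\tau$ is a Lebesgue point of $Z_j$, relation \eqref{eq:scale} also gives
\begin{equation}
\label{eq:prof}
h^{-2}z_j(\tau+\theta\,\cdot)-\re\big(Z_j(\tau)\,\xi^{\alpha_j}I^{\alpha_j}_{0+}\psi\big)\longrightarrow0\quad\text{in }L^1(0,1),
\end{equation}
and these functions are uniformly bounded.

\emph{Step 4: the nonlinear remainder.} Let $y=x^{\mu^s}-x^*$. Let $\tilde z=\sum_k\delta_k\sqrt{s_k}\,z_k$, the sum being over the oscillating variations, and put
\[
\mathfrak m=\sum_{k=1}^Nm_{\theta_k}(\cdot-\tau_k),\qquad\rho=\sum_{k=1}^NK_\gamma(\cdot-\tau_k).
\]
The function $|\Phi|\rho$ is integrable and independent of $\varepsilon$. We have $y=I^{(\alpha)}_{a+}(\Theta+O(|y|))$. Since $\Theta$ is bounded and supported in $\bigcup_kT_k$, Lemma~\ref{lem:gron} gives $\|y\|_\infty\to0$.

Because $m_\theta\ge1/(4\theta)$ on $[0,\theta]$, the terms $\Theta^2$ and the contributions of the simple variations to $\Theta$ are bounded by $C\varepsilon\mathfrak m$. With \eqref{eq:tail}, it follows that $|y-\tilde z|\le CI^\gamma_{a+}(\varepsilon\mathfrak m+|y-\tilde z|)$. Using \eqref{eq:Im}, Lemma~\ref{lem:gron} and $I^\gamma_{a+}\rho\le C\rho$, we find
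\begin{equation}
\label{eq:y}
|y-\tilde z|\le C\varepsilon\rho,\qquad|y|\le C\varepsilon(\rho+\mathfrak m).
\end{equation}

Define a bounded matrix function $R$ by $R=s_k\Delta F_x(\cdot,v)$ on the interval of a simple variation, $R=\delta R^0+\delta\sqrt s\,\re(\psi_\theta Q)$ on that of an oscillating variation, and $R=0$ elsewhere. The bracket in \eqref{eq:inc} then equals $\Theta+Ry+e$, where $|e|\le\omega_i|y|$ for each fixed $i$ once $\varepsilon$ is small. By \eqref{eq:y} and \eqref{eq:ai},
\[
\limsup_{\varepsilon\to0}\ \sup_s\ \frac1\varepsilon\int_a^b|\Phi||e|\,dt\le C\int_a^b|\Phi|\,\omega_i\,\rho\,dt+C\sum_k|\Phi(\tau_k)|\,\omega_i(\tau_k).
\]
The right-hand side tends to zero as $i\to\infty$. Also,
\[
\int_a^b|\Phi R(y-\tilde z)|\,dt\le C\varepsilon\sum_k\int_{T_k}|\Phi|\rho\,dt=o(\varepsilon).
\]
Hence
\[
Y(\mu^s)-Y(u^*)=\sum_k\int_{T_k}\Phi\,(\Theta+R\tilde z)\,dt+o(\varepsilon).
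\]

\emph{Step 5: the leading term.} By \eqref{eq:tail}, $z_{k'}=o(\varepsilon)$ uniformly on $T_k$ when $k'\ne k$. A simple variation therefore contributes $\varepsilon s_k\Phi(\tau_k)G_k(\tau_k)+o(\varepsilon)$. For an oscillating variation, the terms proportional to $\sqrt s$ cancel by the last equation in \eqref{eq:mom}. By \eqref{eq:Theta}, \eqref{eq:prof} and the choice of $\mathcal L$, what remains is, up to $o(\varepsilon)$,
\[
\int_T\Phi\,\big[\Theta^2+\delta^2s\,\re(\psi_\theta Q)\,z\big]dt
=\delta^2s\,\theta h^2\,\Phi(\tau)\mathcal A(\chi)+o(\varepsilon)
=\varepsilon s\,\Phi(\tau)\frac{2\mathcal A(\chi)}{c_*}+o(\varepsilon).
\]
In view of \eqref{eq:A}, estimate \eqref{eq:exp} holds for $\mu^s$ with $2\eta/3$ in place of $\eta$ when $\varepsilon$ is small. Lemma~\ref{lem:cont}, applied with tolerance $\eta\varepsilon/3$, completes the proof.
\end{proof}

\subsection{The Strengthened Maximum Principle for Problem \eqref{P}}

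The Hamiltonian is
\[
H(t,x,u,\lambda_0,\lambda)=\lambda_0L(t,x,u)+\lambda\cdot f(t,x,u).
\]
In $H^*$, $\Delta H$ and their derivatives, the last two arguments are $\lambda_0$ and $\lambda(t)$.

\begin{Definition}
\label{def:W}
A value $v\in\Omega$ is \emph{two-sided} at time $t$ if $-\Delta F(t,v)$ is a finite nonnegative combination of vectors $\Delta F(t,v')$ with $v'\in\Omega$. Given $(\lambda_0,\lambda)$, we set
\[
W(t)=\operatorname{span}_{\CC}\big\{(\Delta f(t,v),\Delta H_x(t,v)):v\text{ is two-sided at }t\big\}\subset\CC^n\times\CC^n .
\]
Under (H3), $U(t)$ is the set of $w\in\CC^m$ such that $u^*(t)+\re(\zeta w)\in\Omega$ for all small $\zeta\in\CC$. Without (H3), $U(t)=\{0\}$ and terms containing $w$ are omitted.
\end{Definition}

For instance, if $F$ is affine in $u$ and $u^*(t)$ is interior to $\Omega$, then every $v\in\Omega$ is two-sided and
\begin{equation}
\label{eq:Waff}
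W(t)=\{(f_u^*v,H^*_{xu}v):v\in\CC^m\}.
\end{equation}
The definition also applies to non-affine problems and to finite sets $\Omega$.

\begin{Theorem}[Maximum principle with a frequency condition]
\label{thm:main}
Let $\alpha_1,\dots,\alpha_n>0$, assume \textup{(H1)} and \textup{(H2)}, and let $(x^*,u^*)$ be locally optimal for \eqref{P}. Then there exist $\lambda_0\ge0$ and $\nu\in\R^d$, not both zero, and $\lambda\in L^1([a,b],\R^n)$, such that the following hold for almost every $t$:
\begin{itemize}
\item the maximality condition
\begin{equation}
\label{eq:max}
H(t,x^*(t),u^*(t),\lambda_0,\lambda(t))=\max_{v\in\Omega}H(t,x^*(t),v,\lambda_0,\lambda(t));
\end{equation}
\item the adjoint system
\begin{equation}
\label{eq:adj}
\lambda_j(t)=\lambda^b_jK_{\alpha_j}(b-t)+I^{\alpha_j}_{b-}H^*_{x_j}(t),\qquad j=1,\dots,n;
\end{equation}
\item the transversality condition
\begin{equation}
\label{eq:tr}
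\lambda^b=\lambda_0\nabla\varphi(x^*(b))+g_x(x^*(b))^{\top}\nu,\qquad\nu\cdot\big(e-g(x^*(b))\big)\ge0\quad\text{for all }e\in E;
\end{equation}
\item the frequency condition
\begin{equation}
\label{eq:freq}
\frac12H^*_{uu}[w,\bar w]+\re\Big(e^{-\ii\pi\beta/4}\sum_{j:\,\alpha_j=\beta/2}(f^*_uw)_j\,\bar q_j+e^{-\ii\pi\beta/2}\sum_{j:\,\alpha_j=\beta}p_j\,\bar q_j\Big)\le0
\end{equation}
for all $\beta>0$, $(p,q)\in W(t)$ and $w\in U(t)$ such that
\begin{equation}
\label{eq:flag}
p_j=0\ \text{ whenever }\alpha_j<\beta,\qquad(f_u^*w)_j=0\ \text{ whenever }\alpha_j<\beta/2 .
\end{equation}
\end{itemize}
The terms containing $w$ are present only under \textup{(H3)}. If $E=\R^d$, then $\nu=0$ and one may take $\lambda_0=1$.
\end{Theorem}

\begin{proof}
For $Y=(Y_0,x)\in\R\times\R^n$, let $\Psi(Y)=(Y_0+\varphi(x),g(x))$, and let $\Psi'$ be the derivative of $\Psi$ at $Y(u^*)$. Call a vector an \emph{essential value} of a measurable function if each of its neighborhoods has a preimage of positive measure. At almost every $t$, the value of the function is an essential value. Let $\mathcal G$ be the set of essential values of the functions $t\mapsto\Psi'\Phi(t)G(t)$, where $G$ ranges over all generators. The simple variation $u^*$ shows that $0\in\mathcal G$. Define the convex set
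\[
\mathcal C=(0,\infty)\times\big(E-g(x^*(b))\big).
\]

We claim that $0$ is not interior to the convex hull of $\mathcal G-\mathcal C$. Otherwise, it is interior to the convex hull of finitely many vectors $\mathbf g_k-\mathbf c_k$, with $\mathbf g_k\in\mathcal G$ and $\mathbf c_k\in\mathcal C$. This property survives small changes of the $\mathbf g_k$. We may thus assume that $\mathbf g_k=\Psi'\Phi(\tau_k)G_k(\tau_k)$, with distinct $\tau_k$ in the set $\mathcal L$ of Lemma~\ref{lem:diff}. Using barycentric coordinates in a small simplex about $0$, we find a closed ball $\mathcal B$ about $0$ and a continuous map $s:\mathcal B\to[0,1]^N$ with
\[
\sum_ks_k(e)=1,\qquad\sum_ks_k(e)(\mathbf g_k-\mathbf c_k)=e\quad(e\in\mathcal B).
\]
Take $\eta$ small and then $\varepsilon\le1$ small. Lemma~\ref{lem:diff} and the differentiability of $\Psi$ give controls $u^s$, with states in the neighborhood of optimality, such that
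\[
\Psi(Y(u^s))-\Psi(Y(u^*))=\varepsilon\Big(\sum_ks_k\mathbf g_k+\mathbf r(s)\Big),
\]
where $\mathbf r$ is continuous and takes values in $\mathcal B$. By Brouwer's theorem, $e=-\mathbf r(s(e))$ for some $e\in\mathcal B$. For $s=s(e)$ the right-hand side equals $\varepsilon\sum_ks_k\mathbf c_k$, which belongs to $\mathcal C$. So $u^s$ satisfies the terminal constraint and gives a strictly larger value of $J$. This contradiction proves the claim.

By separation, there is $(\lambda_0,\nu)\ne0$ with $(\lambda_0,\nu)\cdot(\mathbf g-\mathbf c)\le0$ for all $\mathbf g\in\mathcal G$ and $\mathbf c\in\mathcal C$. Taking $\mathbf g=0$ gives $\lambda_0\ge0$ and the inequality in \eqref{eq:tr}; in particular $\nu=0$ if $E=\R^d$. Define $\lambda^b$ by \eqref{eq:tr} and $\lambda$ by \eqref{eq:adj0}. Then \eqref{eq:adj} holds and $(\lambda_0,\lambda(t))=\Phi(t)^{\top}(\Psi')^{\top}(\lambda_0,\nu)$. Letting $\mathbf c\to0$, we obtain
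\begin{equation}
\label{eq:gen}
(\lambda_0,\lambda(t))\cdot G(t)\le0\quad\text{a.e., for every generator }G.
\end{equation}

It remains to pass to pointwise statements. If \eqref{eq:max} fails on a set of positive measure, measurable selection gives $v(t)\in\Omega$ with $\Delta H(t,v(t))>0$ on that set. Restrict $v$ to a subset of positive measure on which it is bounded, and extend it by $u^*$. This simple variation contradicts \eqref{eq:gen}.

If $\beta$ is none of the numbers $\alpha_j$ and $2\alpha_j$, then \eqref{eq:freq} reads $H^*_{uu}[w,\bar w]\le0$, which follows from \eqref{eq:max}. Suppose that \eqref{eq:freq} fails, for one of the finitely many other values of $\beta$, on a set that is not null. At a time $t$ of failure, write
\[
(p,q)=\sum_l\zeta_l\big(\Delta f(t,v_l),\Delta H_x(t,v_l)\big)
\]
with two-sided $v_l$. Multiply the relation expressing that $v_l$ is two-sided by $|\zeta_l|$, and add these relations. After enlarging the list of values, with $\zeta_l=0$ for the new ones, we obtain $c_l$ satisfying (V1) at $t$. Condition \eqref{eq:flag} is (V2), and the left-hand side of \eqref{eq:freq} is $(\lambda_0,\lambda(t))\cdot G$.

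Fix the length of the list and an integer $i\ge1$. Consider the tuples $(t,(v_l,c_l,\zeta_l)_l,w)$ with $v_l\in\Omega$ that satisfy (V1), (V2), $(\lambda_0,\lambda(t))\cdot G>0$, and $u^*(t)+\re(\zeta w)\in\Omega$ for $|\zeta|\le1/i$. They form a product-measurable set, because $\Omega$ is closed and countably many $\zeta$ suffice. For one of the countably many choices of length and $i$, the projection of this set has positive measure. Take a measurable selection. By Egorov's theorem, there is a subset of positive measure on which the selection and $P',V,V'$ are bounded and the Taylor expansion in (V3) is uniform. Outside that subset put $v_l=u^*$, $c_l=\zeta_l=0$ and $w=0$. The resulting oscillating variation contradicts \eqref{eq:gen}.
\end{proof}

\begin{Remark}
If all $\alpha_j<1$, then \eqref{eq:adj} is equivalent to $I^{1-\alpha_j}_{b-}\lambda_j(t)=\lambda_j^b+\int_t^bH^*_{x_j}\,ds$. With the right Riemann--Liouville derivative, this reads $D^{\alpha_j}_{b-}\lambda_j=H^*_{x_j}$ and $I^{1-\alpha_j}_{b-}\lambda_j(b)=\lambda^b_j$. For $E=\R^d$, conditions \eqref{eq:max}--\eqref{eq:tr} are thus those of \cite[Theorem~1]{NT}, understood almost everywhere, as they must be for measurable controls.
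\end{Remark}

\begin{Corollary}[Pairwise distinct orders]
\label{cor:tri}
In Theorem~\ref{thm:main}, let $\alpha_1<\dots<\alpha_n$. For almost every $t$ and every $j$, the following hold.
\begin{itemize}
\item[(a)] If some $(p,q)\in W(t)$ has $p_1=\dots=p_{j-1}=0\ne p_j$, there are real numbers $\kappa_{j1},\dots,\kappa_{jj}$ such that
\[
q_j=\sum_{i\le j}\kappa_{ji}\,p_i\quad\text{on all of }W(t),\qquad\kappa_{jj}\cos(\pi\alpha_j/2)\le0 .
\]
\item[(b)] Assume \textup{(H3)}. If the first nonzero component of $f^*_uw$ is the $j$th for some $w\in U(t)$, then $q_j=0$ for every $(p,q)\in W(t)$ such that $p_i=0$ whenever $\alpha_i\le2\alpha_j$.
\end{itemize}
In particular, if $F$ is affine in $u$, then $H^*_{xu}(f_u^*)^{-1}$ is lower triangular at almost every $t$ at which $u^*(t)$ is interior and $f_u^*(t)$ is invertible.
\end{Corollary}

\begin{proof}
(a) Since $W(t)$ is spanned by real vectors, we may take the given $(p,q)$ real with $p_j=1$. Let $(p',q')\in W(t)$ satisfy $p'_1=\dots=p'_j=0$. Apply \eqref{eq:freq} to $(p,q)+\zeta(p',q')$ with $\beta=\alpha_j$ and $w=0$. We get $\re\big(e^{-\ii\pi\alpha_j/2}(q_j+\overline{\zeta q'_j})\big)\le0$ for all $\zeta\in\CC$. Hence $q_j'=0$ and $q_j\cos(\pi\alpha_j/2)\le0$. On the real part of $W(t)$, the $j$th coordinate of $q$ thus vanishes on the common kernel of the first $j$ coordinates of $p$. It is therefore a linear combination of them, and evaluation at $(p,q)$ gives $\kappa_{jj}=q_j$.

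(b) Apply \eqref{eq:freq} to $w$ and $\zeta(p,q)$ with $\beta=2\alpha_j$. The last sum vanishes. What remains is a real-affine function of $\zeta\in\CC$ that is bounded above, so $q_j=0$.

The final assertion follows from (a) and \eqref{eq:Waff}.
\end{proof}

\begin{Remark}[A common order]
Let all orders equal $\alpha$. In the situation of \eqref{eq:Waff}, put $\mathsf M=(H^*_{xu})^{\top}f_u^*$. Then \eqref{eq:freq} with $w=0$ says that the Hermitian matrix
\[
\cos(\pi\alpha/2)\,(\mathsf M+\mathsf M^{\top})-\ii\sin(\pi\alpha/2)\,(\mathsf M-\mathsf M^{\top})
\]
is negative semidefinite. For $\alpha=1$ this is Goh's condition $\mathsf M=\mathsf M^{\top}$. For $\alpha<1$, real pairs $(p,q)$ give the inequality $\Delta H_x\cdot\Delta f\le0$ of Yusubov and Mahmudov at every two-sided value, now for $C^1$ data and with terminal constraints. Complex pairs also restrict the skew-symmetric part of $\mathsf M$, which that inequality does not see.
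\end{Remark}

To use Theorem~\ref{thm:main}, one first finds the extremals from \eqref{eq:max}--\eqref{eq:tr}. One then computes $W(t)$ and $U(t)$, and discards every extremal for which no multiplier satisfies \eqref{eq:freq}. The last step is algebraic and involves no differentiation in time.

\subsection{Sharpness of the Frequency Condition}

We first explain the restriction to two-sided values.

\begin{Remark}
\label{rem:one}
For $C^2$ data, the test of Yusubov and Mahmudov does not require the values to be two-sided. For $C^1$ data it can fail at other values. Take $0<\alpha<1$, ${}^cD^\alpha_{0+}x=u$, $x(0)=0$, $\Omega=[0,1]$, and
\[
J=\int_0^1xu\,dt-A|x(1)|^{1+\alpha}.
\]
Let $\ell(t)=\int_0^tu\,ds$. Since $K_\alpha$ decreases on $(0,\infty)$, we have $x(t)\le\ell(t)^\alpha/\Gamma(1+\alpha)$ and $\ell(1)\le\Gamma(\alpha)x(1)$. Thus $\int_0^1xu\,dt\le C\ell(1)^{1+\alpha}\le Cx(1)^{1+\alpha}$, and the zero pair is optimal for large $A$. Along it, $\lambda=0$ and every $v$ maximizes $H$. Nevertheless, $\Delta H_x\,\Delta f=v^2>0$ for $v>0$.
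\end{Remark}

We next prove a converse of Theorem~\ref{thm:main} for model problems. Let $B$ and $S$ be real $n\times m$ matrices, and let $R$ be a real symmetric $m\times m$ matrix. Fix a continuous $\vartheta:[0,2]\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,2]$. For $A>0$ and $1<r<2$, consider
\begin{equation}
\label{eq:model}
\begin{gathered}
J=\int_0^2\Big[e^{-2t}\Big(\tfrac12\vartheta^2\,u\cdot Ru+\vartheta\,x\cdot Su\Big)-A|x|^r\Big]dt\longrightarrow\max,\\
{}^cD^{(\alpha)}_{0+}x=\vartheta Bu,\qquad x^0=0,\qquad|u(t)|\le1,
\end{gathered}
\end{equation}
with free terminal state. Assumptions (H1)--(H3) hold. Along the zero pair the only normalized multiplier is $\lambda_0=1$, $\lambda=0$. On $[0,\frac12]$ we have
\[
(f^*_u,H^*_{xu},H^*_{uu})=(B,e^{-2t}S,e^{-2t}R).
\]
The penalty has zero gradient at $x=0$, so the conclusions of Theorem~\ref{thm:main} for this pair do not depend on $A$ or $r$.

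\begin{Theorem}[Exactness for the model problems]
\label{thm:sharp}
Let $\alpha_1,\dots,\alpha_n>0$ and let $B$ be injective. The zero pair of \eqref{eq:model} satisfies the conclusions of Theorem~\ref{thm:main} if and only if it is globally optimal for some $A>0$ and $r\in(1,2)$.
\end{Theorem}

\begin{proof}
One implication is Theorem~\ref{thm:main}. Conversely, assume its conclusions and use them at a time in $(0,\frac12)$. Maximality gives $R\le0$. Every $v\in\ker R$ with $|v|\le1$ is two-sided. Put
\[
\mathcal V_\beta=\{v\in\R^m:(Bv)_j=0\text{ whenever }\alpha_j<\beta\}.
\]
For $v$ and $w$ in the complexifications of $\mathcal V_\beta\cap\ker R$ and $\mathcal V_{\beta/2}$, respectively, \eqref{eq:freq} becomes
\begin{equation}
\label{eq:alg}
\tfrac12\bar w\cdot Rw+\re\Big(e^{-\ii\pi\beta/4}\sum_{\alpha_j=\beta/2}(Bw)_j\overline{(Sv)_j}+e^{-\ii\pi\beta/2}\sum_{\alpha_j=\beta}(Bv)_j\overline{(Sv)_j}\Big)\le0 .
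\end{equation}

\emph{Step 1: an adapted basis.} The spaces $\mathcal V_\beta$ decrease from $\R^m$ to $\{0\}$. There are a basis $e_1,\dots,e_m$, numbers $\beta_k\in\{\alpha_1,\dots,\alpha_n\}$, and a partition $\mathcal N\cup\mathcal M$ of $\{1,\dots,m\}$ such that
\[
\mathcal V_\beta=\operatorname{span}\{e_k:\beta_k\ge\beta\},\qquad v\cdot Rv=-\sum_{k\in\mathcal M}v_k^2\quad\text{for }v=\sum_kv_ke_k .
\]
To construct them, go through the orders $\beta$ from the largest to the smallest. At each order, first complete the kernel vectors already chosen to a basis of $\mathcal V_\beta\cap\ker R$. Then complete the other vectors to a $(-R)$-orthonormal basis of $\mathcal V_\beta$ modulo this kernel. Set $\beta_k=\beta$ for the new vectors. The kernel vectors are indexed by $\mathcal N$.

Let $d_{kl}=\sum_{\alpha_j=\beta_l}(Se_k)_j(Be_l)_j$. For $k\in\mathcal N$,
\begin{equation}
\label{eq:zero}
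d_{kl}=0\quad\text{if }l\in\mathcal N\text{ and }\beta_l<\beta_k,\quad\text{or if }l\in\mathcal M\text{ and }2\beta_l<\beta_k .
\end{equation}
Indeed, use \eqref{eq:alg} with $(\beta,v,w)=(\beta_l,e_l+\zeta e_k,0)$ in the first case and $(2\beta_l,\zeta e_k,e_l)$ in the second, and let $\zeta$ range over $\CC$.

\emph{Step 2: estimates in terms of the state.} Let $(x,u)$ be admissible. Write $v=e^{-t}\vartheta u=\sum_kv_ke_k$, extended by zero to $\R$. The $v_k$ are uniformly bounded and supported in $[0,1]$. Let $\mathcal J^\alpha$ be convolution with $e^{-t}K_\alpha(t)$, whose Fourier multiplier is $(1+\ii\xi)^{-\alpha}$, and put $z_k=\mathcal J^{\beta_k}v_k$. Writing $\|x\|_r$ for the norm in $L^r(0,2)$, we claim that
\begin{equation}
\label{eq:zk}
\|z_k\|_{L^r(\R)}\le C\|x\|_r .
\end{equation}
For $\alpha_j=\beta$ we have, on $[0,2]$,
\[
e^{-t}x_j=\sum_{\beta_k=\beta}(Be_k)_jz_k+\sum_{\beta_k<\beta}(Be_k)_j\mathcal J^{\beta-\beta_k}z_k .
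\]
By the choice of basis, the matrix $((Be_k)_j)_{\alpha_j=\beta_k=\beta}$ is injective. Induction over increasing orders and Young's inequality give $\|z_k\|_{L^r(0,2)}\le C\|x\|_r$.

For $t>2$, choose $\phi\in C_c^\infty(-1,\frac32)$ equal to one on $[0,1]$ and write
\[
z_k(t)=\int\phi(s)e^{s-t}K_{\beta_k}(t-s)v_k(s)\,ds .
\]
For an integer $M>\beta_k$, we have $v_k=(1+d/ds)^M\mathcal J^{M-\beta_k}z_k$. Integration by parts gives $|z_k(t)|\le Ce^{-t/2}\|z_k\|_{L^1(0,2)}$, and \eqref{eq:zk} follows.

\emph{Step 3: negligible terms.} A \emph{symbol of decay} $\sigma\in\R$ is a smooth function $\mathfrak a$ with $|\mathfrak a^{(i)}(\xi)|\le C_i(1+|\xi|)^{-\sigma-i}$ for all $i\ge0$. Call a function of $\xi$ \emph{negligible} if it is a finite sum of terms $\re(\mathfrak a\,\hat v_l\overline{\hat v_k})$, where $\mathfrak a$ is independent of $u$ and has decay $\sigma>\min\{\beta_k,\beta_l\}$. We show that the integral of such a function is $O(\|x\|_r^r)$ when $r>1$ is close enough to one.

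Take a smooth real dyadic partition $\sum_{i\ge0}\phi_i^2=1$. Here $\phi_0$ has compact support, and $\phi_i(\xi)=\phi_1(2^{1-i}\xi)$ for $i\ge1$, with $\phi_1$ compactly supported away from $0$. Write $\mathfrak a(D)$ for the operator with multiplier $\mathfrak a$. By rescaling, the inverse Fourier transform of $\mathfrak a\phi_i$ has $L^1$ norm at most $C2^{-i\sigma}$. Since $\hat v_k=(1+\ii\xi)^{\beta_k}\hat z_k$, Young's inequality and \eqref{eq:zk} give
\[
\|\phi_i(D)v_k\|_\infty\le C,\qquad\|(\mathfrak a\phi_i)(D)v_k\|_{L^r}\le C2^{i(\beta_k-\sigma)}\|x\|_r .
\]
After conjugation we may assume $\beta_l\le\beta_k$. With $r'=r/(r-1)$, we have $\|h\|_{L^{r'}}\le\|h\|_{L^r}^{r-1}\|h\|_\infty^{2-r}$. Hence
\[
\Big|\int_\R\mathfrak a\,\hat v_l\overline{\hat v_k}\,d\xi\Big|
\le C\sum_i\|(\mathfrak a\phi_i)(D)v_l\|_{L^r}\|\phi_i(D)v_k\|_{L^{r'}}
\le C\|x\|_r^r\sum_i2^{i(\beta_l-\sigma+(r-1)\beta_k)} .
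\]
The series converges for $r$ close to one.

\emph{Step 4: the principal part.} By Plancherel's theorem, $J+A\|x\|_r^r=\frac1{2\pi}\int_\R\Pi\,d\xi$, where
\[
\Pi=-\tfrac12\sum_{l\in\mathcal M}|\hat v_l|^2+\re\sum_{j,k,l}(Se_k)_j(Be_l)_j(1+\ii\xi)^{-\alpha_j}\hat v_l\overline{\hat v_k}.
\]
Terms with $\alpha_j<\beta_l$ vanish, and those with $\alpha_j>\beta_l$ are negligible. Let $\varsigma\ge0$ be a smooth function that vanishes near $0$ and equals one for $|\xi|\ge1$. Then $(1-\varsigma)\Pi$ is negligible, and $\varsigma\,[(1+\ii\xi)^{-\beta}-(\ii\xi)^{-\beta}]$ has decay $\beta+1$. Thus $\Pi-\varsigma\Pi_0$ is negligible, with
\[
\Pi_0=-\tfrac12\sum_{l\in\mathcal M}|\hat v_l|^2+\re\sum_{k,l}d_{kl}(\ii\xi)^{-\beta_l}\hat v_l\overline{\hat v_k}.
\]

The terms of $\varsigma\Pi_0$ with $k,l\in\mathcal N$ vanish if $\beta_l<\beta_k$, by \eqref{eq:zero}, and are negligible if $\beta_l>\beta_k$. Again by \eqref{eq:zero}, the terms of $\Pi_0$ having an index in $\mathcal M$ add up to
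\[
\sum_{l\in\mathcal M}\Big[-\tfrac12|\hat v_l|^2+\re\big(\overline{\hat v_l}\,(h_l+h_l')\big)\Big]\le\tfrac12\sum_{l\in\mathcal M}|h_l+h_l'|^2,
\]
where
\begin{align*}
h_l&=\sum_{k\in\mathcal N,\ \beta_k=2\beta_l}d_{kl}(-\ii\xi)^{-\beta_l}\hat v_k,\\
h'_l&=\sum_{k\in\mathcal N,\ \beta_k<2\beta_l}d_{kl}(-\ii\xi)^{-\beta_l}\hat v_k+\sum_{k=1}^md_{lk}(\ii\xi)^{-\beta_k}\hat v_k .
\end{align*}
Away from $\xi=0$, the coefficient of $\hat v_k$ has decay $\beta_k/2$ in $h_l$, and decay greater than $\beta_k/2$ in $h_l'$. Consequently $\varsigma\,(|h_l+h_l'|^2-|h_l|^2)$ is negligible. Up to a negligible function, $\Pi$ is therefore at most $\varsigma\sum_\beta\Pi_\beta$, where $\beta$ runs over the distinct orders and
\[
\Pi_\beta=\tfrac12\sum_{l\in\mathcal M,\ 2\beta_l=\beta}|h_l|^2+\re\sum_{k,l\in\mathcal N,\ \beta_k=\beta_l=\beta}d_{kl}(\ii\xi)^{-\beta}\hat v_l\overline{\hat v_k}.
\]
For $\xi>0$, this is exactly the left-hand side of \eqref{eq:alg} evaluated at the vectors
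\[
\xi^{-\beta/2}\sum_{k\in\mathcal N,\ \beta_k=\beta}\hat v_k(\xi)e_k\qquad\text{and}\qquad\sum_{l\in\mathcal M,\ 2\beta_l=\beta}h_l(\xi)e_l
\]
in place of $v$ and $w$. Indeed, the first two terms of \eqref{eq:alg} then equal $-\frac12\sum|h_l|^2$ and $\sum|h_l|^2$. So $\Pi_\beta\le0$ for $\xi>0$. Since the $v_k$ are real, $\Pi_\beta$ is even, and the inequality holds for $\xi<0$ too.

By Step 3, there is $r\in(1,2)$ such that $J\le(C-A)\|x\|_r^r$ for every admissible pair, with $C$ independent of $A$. For $A\ge C$ the zero pair is globally optimal.
\end{proof}

\section{Illustrative Examples}
\label{sec:ex}

Let $\alpha_1,\alpha_2\in(0,1)$ and consider on $[0,1]$ the system
\[
{}^cD^{\alpha_1}_{0+}x_1=u_1,\qquad{}^cD^{\alpha_2}_{0+}x_2=u_2,\qquad x(0)=0,\qquad u(t)\in[-1,1]^2,
\]
with or without the constraint $x(1)=0$. For both costs below, $F_x^*=0$ and $L^*_u=0$ along the zero pair. Then \eqref{eq:max}--\eqref{eq:tr} hold precisely when $\nu=0$ and $\lambda=0$, and we may take $\lambda_0=1$. The zero pair is thus a Pontryagin extremal for all values of the parameters.

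To check optimality directly, we use the identity
\begin{equation}
\label{eq:pl}
\int_0^1v'\,I^\alpha_{0+}v\,dt=\frac1{2\pi}\int_\R(\ii\xi)^{-\alpha}\,\hat v\,\overline{\widehat{v'}}\,d\xi\qquad(0<\alpha<1),
\end{equation}
valid for any two bounded real functions $v,v'$ supported in $[0,1]$. It follows from Plancherel's theorem for the kernel $e^{-\epsilon t}K_\alpha(t)$ by letting $\epsilon\to0$.

\begin{Example}[Unequal orders destroy optimality]
Maximize
\[
J=-\int_0^1x\cdot\mathsf Ku\,dt,\qquad\mathsf K=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Here $H^*_{xu}(f_u^*)^{-1}=-\mathsf K$ is symmetric, and $\Delta H_x\cdot\Delta f=-v\cdot\mathsf Kv\le0$. So neither Goh's symmetry nor the single-order inequality is violated. However, $\mathsf K$ is not triangular in either ordering of the components. By Corollary~\ref{cor:tri}, the zero pair is not locally optimal when $\alpha_1\ne\alpha_2$. If $\alpha_1=\alpha_2=\alpha$, then \eqref{eq:pl} gives
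\[
J=-\frac{\cos(\pi\alpha/2)}{2\pi}\int_\R|\xi|^{-\alpha}\,\overline{\hat u}\cdot\mathsf K\hat u\,d\xi\le0 .
\]
The zero pair is therefore optimal if and only if the two orders coincide.
\end{Example}

\begin{Example}[Resonance]
Let $\alpha_2\ge2\alpha_1$ and $c\in\R$, and maximize
\[
J=\int_0^1\big(c\,x_1u_2-x_2u_2-u_1^2\big)dt .
\]
The maximizers of $H$ are the values with $v_1=0$. They are two-sided and satisfy $\Delta H_x\cdot\Delta f=-v_2^2\le0$ for every $c$. The space $W(t)$ is spanned by the pair $p=(0,1)$, $q=(c,-1)$. Take $\beta=2\alpha_1$ and $w=\big(\frac c2e^{\ii\pi\alpha_1/2},0\big)$ in \eqref{eq:freq}. Local optimality of the zero pair then requires
\[
c=0\quad\text{if }\alpha_2>2\alpha_1,\qquad c^2\le4\cos(\pi\alpha_1)\quad\text{if }\alpha_2=2\alpha_1 .
\]
These conditions are also sufficient for global optimality, because \eqref{eq:pl} yields
\[
J\le\frac1{2\pi}\int_\R\Big(\frac{c^2}4|\xi|^{-2\alpha_1}-\cos\Big(\frac{\pi\alpha_2}2\Big)|\xi|^{-\alpha_2}\Big)|\hat u_2|^2\,d\xi .
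\]
For the orders $(\frac13,\frac23)$, the zero pair is optimal exactly when $|c|\le\sqrt2$. For $(\frac13,\frac34)$, it is optimal only when $c=0$.
\end{Example}

\section{Conclusions}
\label{sec:concl}

We have proved a maximum principle for multi-order Caputo problems with terminal constraints in which one multiplier satisfies both Pontryagin's conditions and the frequency condition \eqref{eq:freq}. The data need only be $C^1$ in the state, and the terms involving $H_{uu}$ are available under (H3). On two-sided directions, distinct orders impose a triangular structure, and the ratio two between orders is a threshold for the coupling of affine and nonlinear controls. For the model problems \eqref{eq:model} with injective input matrix, these conditions characterize the cases in which a penalty $A|x|^r$, $1<r<2$, can make the zero pair optimal.

Two questions remain open here. One is the form of the frequency condition on arcs where a state constraint is active. The other is to find the further multi-order conditions that hold for data smoother in the state, including at the one-sided values of Remark~\ref{rem:one}.

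\begin{thebibliography}{99}

\bibitem{PBGM} Pontryagin, L.S.; Boltyanskii, V.G.; Gamkrelidze, R.V.; Mishchenko, E.F. \emph{The Mathematical Theory of Optimal Processes}; Interscience: New York, 1962.

\bibitem{Goh} Goh, B.S. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J. Control} \textbf{1966}, \emph{4}, 716--731.

\bibitem{Krener} Krener, A.J. The high order maximal principle and its application to singular extremals. \emph{SIAM J. Control Optim.} \textbf{1977}, \emph{15}, 256--293.

\bibitem{AS} Agrachev, A.A.; Sarychev, A.V. Abnormal sub-Riemannian geodesics: Morse index and rigidity. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{1996}, \emph{13}, 635--690.

\bibitem{Aronna} Aronna, M.S. Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems. arXiv:1703.00875.

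\bibitem{AR1} Angrisani, F.; Rampazzo, F. Goh and Legendre--Clebsch conditions for nonsmooth control systems. arXiv:2308.06867.

\bibitem{AR2} Angrisani, F.; Rampazzo, F. Higher order necessary conditions for optimal controls not ranging in the interior. arXiv:2505.00790.

\bibitem{K14} Kamocki, R. Pontryagin maximum principle for fractional ordinary optimal control problems. \emph{Math. Methods Appl. Sci.} \textbf{2014}, \emph{37}, 1668--1686.

\bibitem{BB} Bergounioux, M.; Bourdin, L. Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints. \emph{ESAIM Control Optim. Calc. Var.} \textbf{2020}, \emph{26}, 35.

\bibitem{LY} Lin, P.; Yong, J. Controlled singular Volterra integral equations and Pontryagin maximum principle. \emph{SIAM J. Control Optim.} \textbf{2020}, \emph{58}, 136--164.

\bibitem{Moon} Moon, J. Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels. arXiv:2203.05165.

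\bibitem{K22} Kamocki, R. Existence of optimal control for multi-order fractional optimal control problems. \emph{Arch. Control Sci.} \textbf{2022}, \emph{32}, 279--303.

\bibitem{NT} Nda\"{\i}rou, F.; Torres, D.F.M. Pontryagin maximum principle for incommensurate fractional-orders optimal control problems. \emph{Mathematics} \textbf{2023}, \emph{11}, 4218.

\bibitem{YM1} Yusubov, S.S.; Mahmudov, E.N. Optimality conditions of singular controls for systems with Caputo fractional derivatives. \emph{J. Ind. Manag. Optim.} \textbf{2023}, \emph{19}, 246--264.

\bibitem{YM2} Yusubov, S.S.; Mahmudov, E.N. Necessary optimality conditions for quasi-singular controls for systems with Caputo fractional derivatives. \emph{Arch. Control Sci.} \textbf{2023}, \emph{33}, 463--496.

\bibitem{YM3} Yusubov, S.S.; Mahmudov, E.N. Necessary optimality conditions for singular controls of Caputo fractional systems with delay in control. \emph{Qual. Theory Dyn. Syst.} \textbf{2025}, \emph{24}, 61.

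\bibitem{GM} Gasimov, J.J.; Mahmudov, N.I. Second-order maximum principle controlled weakly singular Volterra integral equations. arXiv:2401.15740.

\bibitem{BFG} Bittanti, S.; Fronza, G.; Guardabassi, G. Periodic control: A frequency domain approach. \emph{IEEE Trans. Automat. Control} \textbf{1973}, \emph{18}, 33--38.

\bibitem{KJ} Kurzweil, J.; Jarn\'{\i}k, J. Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.} \textbf{1987}, \emph{38}, 241--256.

\bibitem{Gam} Gamkrelidze, R.V. \emph{Principles of Optimal Control Theory}; Plenum Press: New York, 1978.

\bibitem{SKM} Samko, S.G.; Kilbas, A.A.; Marichev, O.I. \emph{Fractional Integrals and Derivatives: Theory and Applications}; Gordon and Breach: Yverdon, 1993.

\bibitem{YGD} Ye, H.; Gao, J.; Ding, Y. A generalized Gronwall inequality and its application to a fractional differential equation. \emph{J. Math. Anal. Appl.} \textbf{2007}, \emph{328}, 1075--1081.

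\bibitem{SW} Stein, E.M.; Weiss, G. \emph{Introduction to Fourier Analysis on Euclidean Spaces}; Princeton University Press: Princeton, 1971.

\bibitem{CV} Castaing, C.; Valadier, M. \emph{Convex Analysis and Measurable Multifunctions}; Lecture Notes in Mathematics 580; Springer: Berlin, 1977.

\end{thebibliography}

\end{document}
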